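# Coefficient-free error bounds and the length of proximal sequences for piecewise convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the proximal point method, applied to a convex polynomial of degree $d$ on $\mathbb R^n$ that has a minimizer, travels at most $13\sqrt{nd}$ times the distance from its starting point to the solution set. This holds for all coefficients, starting points and step sizes. The order is optimal up to a factor $d^{o(1)}$, provided that $n$ is not too small in terms of $d$. For a convex function assembled from convex polynomials on polyhedra with $N$ faces in all, the ratio is $O(\sqrt{Nnd\ln(2Nnd)})$. This follows from an error bound on balls whose modulus, integrated over all levels, is at most $15Nnd$ times the radius. The number of faces cannot be replaced by a polynomial in the number of pieces or constraints: we construct linear programs with at most $m$ variables and $m$ constraints for which the ratio is at least $2^{c\sqrt m}$.

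**Keywords** Error bound · Piecewise convex polynomial · Proximal point method · Length of trajectories

**Mathematics Subject Classification** 90C25 · 90C31 · 65K10

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a convex function with a nonempty set $S$ of minimizers. The proximal point method generates

$$x_k\in\operatorname{argmin}_x\Big\{f(x)+\frac1{2t_k}\|x-x_{k-1}\|^2\Big\},\qquad t_k>0,\quad k\ge1. \tag{1.1}$$

The residuals $\|x_k-x_{k-1}\|$ can be observed, while the error $\operatorname{dist}(x_k,S)$ cannot. When the method converges to $S$, the sum of the remaining residuals bounds the error from above. This paper concerns the reverse inequality

$$\sum_{k\ge1}\|x_k-x_{k-1}\|\le\Lambda\operatorname{dist}(x_0,S), \tag{1.2}$$

where $\Lambda$ may depend on the dimension and the algebraic format of $f$, but not on its coefficients, on $x_0$ or on the step sizes.

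The usual way to estimate such a sum is through an error bound. Hoffman [11] proved the first one, for linear inequalities, and W. Li [15] treated convex piecewise quadratic functions. G. Li [13] obtained Hölder-type error bounds for piecewise convex polynomials, with exponent $((d-1)^n+1)^{-1}$, and asked whether they yield effective global estimates for the proximal point method. Convergence rates were then derived from Hölder-type conditions in [5,14]. Recently Yi, Li and Pong [19] obtained the local exponent $d^{-\min\{m,n\}}$ for $m$ convex polynomial inequalities. All these bounds contain a constant that depends on the coefficients, so they do not give (1.2).

Two other lines of work do give coefficient-free estimates. Manselli and Pucci [16] bounded the length of steepest descent curves of quasiconvex functions in terms of the dimension, and Daniilidis, David, Durand-Cartagena and Lemenant [8] extended this to proximal sequences. D'Acunto and Kurdyka [7] bounded the length of gradient trajectories of an arbitrary polynomial in a ball. In both cases the constants grow at least exponentially with $n$. Gupta, Balakrishnan and Ramdas [10] obtained the sharp order $\sqrt n$ for gradient curves of convex quadratic and of separable functions. We know of no earlier subexponential bound for general convex quartics.

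We prove the following results.

1. For a convex polynomial of degree at most $d$, (1.2) holds with $\Lambda=13\sqrt{nd}$ (Theorem 3.2). If $n\ge e^{C\sqrt{\ln d}}$, no constant below $\sqrt{nd}\,e^{-C\sqrt{\ln d}}$ works for all step sizes (Theorem 4.1).
2. For a piecewise convex polynomial that is itself convex and whose polyhedra have $N$ faces, (1.2) holds with $\Lambda=C\sqrt{Nnd\ln(2Nnd)}$ (Theorem 3.3).
3. For such a function and a ball $B$ of radius $R$ centred at a minimizer, there is a function $\tau$ with
$$\operatorname{dist}(x,[f\le\lambda])\le\int_\lambda^{f(x)}\tau\quad\text{and}\quad\int_{\mathbb R}\tau\le15NndR, \tag{1.3}$$
whenever $x\in B$ and $\min f\le\lambda\le f(x)<+\infty$ (Theorem 3.1). A version holds for nonconvex $f$ away from at most $N$ levels. For $N=1$ and $n\ge C\ln d$, the bound on the integral is optimal up to a factor $O(\ln d)$ (Proposition 4.1).
4. For linear programs with at most $m$ variables and $m$ constraints, the best $\Lambda$ is at least $2^{c\sqrt m}$ for large $m$, even with unit step sizes (Theorem 4.2).

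Inequalities of the form (1.3) are equivalent forms of the Kurdyka–Łojasiewicz inequality, as shown by Bolte, Daniilidis, Ley and Mazet [4]. They also found a smooth convex function on the plane for which no integrable $\tau$ exists. The point of (1.3) is the size of the integral. The upper bounds all come from one observation: widely separated levels at which a convex polynomial descends slowly produce linearly independent vectors, so there are at most $n$ such levels.

Section 2 fixes notation and records some standard facts. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 Preliminaries

We use the Euclidean norm and inner product, and write $[f\le\lambda]=\{x:f(x)\le\lambda\}$. The affine hull and relative interior of a set $F$ are denoted by $\operatorname{aff}F$ and $\operatorname{ri}F$. Balls are closed, $n,d\ge1$, and $C,c$ denote positive absolute constants whose values may change.

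**Definition 2.1** A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a *piecewise convex polynomial of degree at most $d$ with $N$ faces* if the following hold.

- Its domain is the union of finitely many nonempty polyhedra $P_j$.
- On each $P_j$ it agrees with a polynomial $f_j$ of degree at most $d$ that is convex on $\mathbb R^n$.
- The $P_j$ have $N$ nonempty faces altogether, counting the $P_j$ themselves.

For a face $F$ of $P_j$, we write $g_F$ for the restriction of $f_j$ to $\operatorname{aff}F$. Its gradient is taken within $\operatorname{aff}F$.

Such a function is continuous on its closed domain but need not be convex. A convex polynomial has $N=1$. A convex polynomial restricted by $m$ linear inequalities has $N\le2^m$.

**Definition 2.2** A *proximal sequence* of $f$ is a sequence satisfying (1.1) with $x_0\in\operatorname{dom}f$. Its *length* is $\sum_{k\ge1}\ell_k$, where $\ell_k=\|x_k-x_{k-1}\|$.

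It is immediate from (1.1), with or without convexity, that

$$\ell_k=\operatorname{dist}(x_{k-1},[f\le f(x_k)]). \tag{2.1}$$

If $f$ is convex and $\ell_k=0$, then $x_k$ is a minimizer and all later steps vanish. We discard such steps.

**Lemma 2.1** *Let $f$ be proper, lower semicontinuous and convex, with a minimizer $x^*$ and $f(x^*)=0$. For a proximal sequence put*

$$\lambda_k=f(x_k),\quad s_k=\ell_k/t_k,\quad u_k=(x_{k-1}-x_k)/\ell_k,\quad h_k=\langle u_k,x_k-x^*\rangle .$$

*Then:*

(1) $s_{k+1}\le s_k$;

(2) $\lambda_{k-1}-\lambda_k\ge s_k\ell_k$ *and* $h_k\ge\lambda_k/s_k$;

(3) $\|x_k-x^*\|$ *is nonincreasing, and* $\sum_k(\ell_k^2+2\ell_kh_k)\le\|x_0-x^*\|^2$.

*Proof* We have $s_ku_k\in\partial f(x_k)$. Monotonicity of $\partial f$ gives $\langle s_ku_k-s_{k+1}u_{k+1},u_{k+1}\rangle\ge0$, and hence (1). The subgradient inequality, evaluated at $x_{k-1}$ and at $x^*$, gives (2). Part (3) follows from $\|x_{k-1}-x^*\|^2=\|x_k-x^*\|^2+2\ell_kh_k+\ell_k^2$. □

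The next lemma follows from the extremal property of the Chebyshev polynomial $T_d$ (see [17]) and the bound $|T_d(s)|\le(2|s|)^d$ for $|s|\ge1$.

**Lemma 2.2** *If a univariate polynomial $p$ of degree at most $d$ satisfies $|p|\le M$ on $[0,1]$, then $|p(t)|\le M(6|t|)^d$ for $|t|\ge1$.*

For the lower bounds we need a polynomial ramp function.

**Lemma 2.3** *Let $R\ge1$ and $0<\varepsilon\le\frac12$. There is a convex polynomial $P$ on $\mathbb R$, of degree at most $CR^2\ln(R/\varepsilon)$, such that*

$$0\le P'\le1\text{ on }[-R,R],\qquad P'\le\varepsilon\text{ on }[-R,-\tfrac14],\qquad P'\ge1-\varepsilon\text{ on }[0,R].$$

*Proof* Take

$$P'(s)=\int_{-1}^{(s+1/8)/(2R)}(1-t^2)^{2m}\,dt\Big/\int_{-1}^1(1-t^2)^{2m}\,dt .$$

Then $P''\ge0$ on $\mathbb R$, and $0\le P'\le1$ on $[-R,R]$. Put $a=1/(16R)$. The integrals over $[-1,-a]$ and $[a,1]$ are each at most $(1-a^2)^{2m}$, while the denominator is at least $a(1-a^2/4)^{2m}$. The quotient is at most $e^{-ma^2}/a$. So $m=\lceil a^{-2}\ln(1/(a\varepsilon))\rceil$ suffices. □

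## 3 Coefficient-free estimates

### 3.1 Slow levels of a convex polynomial

We first show that a much lower sublevel set is thin, on both sides of a minimizer, in every direction normal to a higher level set.

**Lemma 3.1** *Let $g$ be a convex polynomial of degree at most $d$ that is nonnegative on a convex set $\Omega$ and vanishes at $x^*\in\Omega$. Suppose that $g(x)>0$, $y\in\Omega$, $0<r\le\frac16$ and $g(y)\le r^dg(x)$. Then*

$$|\langle\nabla g(x),y-x^*\rangle|\le6r\,\langle\nabla g(x),x-x^*\rangle .$$

*Proof* The polynomial $p(t)=g(x^*+t(y-x^*))$ takes values in $[0,r^dg(x)]$ on $[0,1]$. By Lemma 2.2, $p(t)\le g(x)$ for $t=\pm1/(6r)$. For these two values of $t$, convexity gives $\langle\nabla g(x),x^*+t(y-x^*)-x\rangle\le0$. □

Note that $\langle\nabla g(x),x-x^*\rangle\ge g(x)$, so $\nabla g(x)\ne0$ when $g(x)>0$. The following lemma is the key to all our upper bounds.

**Lemma 3.2** *Let $g$, $\Omega\subseteq\mathbb R^n$ and $x^*$ be as in Lemma 3.1, and let $\Delta>0$ and $0<\delta\le1$. For $j=1,\dots,m$, let $x_j,y_j,z_j\in\Omega$ with $g(x_j)>0$, and put $u_j=\nabla g(x_j)/\|\nabla g(x_j)\|$. Suppose that*

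$$\langle u_j,x_j-x^*\rangle\le\Delta,\qquad\|y_j-z_j\|\le\Delta,\qquad\langle u_j,y_j-z_j\rangle\ge\delta\Delta \tag{3.1}$$

*for all $j$, and that*

$$\max\{g(x_{j+1}),g(y_{j+1}),g(z_{j+1})\}\le(\delta^2/192)^d\,g(x_j) \tag{3.2}$$

*for $j<m$. Then $m\le n$.*

*Proof* The $m\times m$ matrix

$$M_{jk}=\frac{\langle u_j,y_k-z_k\rangle}{\langle u_j,y_j-z_j\rangle}$$

has rank at most $n$ and unit diagonal. By (3.1), all its entries satisfy $|M_{jk}|\le1/\delta$.

Put $r=\delta^2/192$ and let $k>j$. By (3.2), both $g(y_k)$ and $g(z_k)$ are at most $r^{d(k-j)}g(x_j)$. Lemma 3.1 therefore gives

$$|M_{jk}|\le12r^{k-j}/\delta\le(\delta/16)^{k-j}.$$

The matrix with entries $(\delta/4)^{j-k}M_{jk}$ is similar to $M$. It has unit diagonal, and its other entries are at most $4^{-|j-k|}$ in absolute value. It is thus strictly diagonally dominant, and hence invertible. □

Now let $g$ be a convex polynomial on an affine subspace $V\subseteq\mathbb R^n$, and let $B$ be a ball of radius $R>0$. Define

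$$\tau_g(\lambda)=\sup\{1/\|\nabla g(x)\|:x\in B\cap V,\ g(x)=\lambda\},$$

with $\sup\emptyset=0$ and $1/0=+\infty$. This function is semialgebraic, and it is upper semicontinuous by compactness. It can be infinite only at $\lambda=\min_Vg$.

**Proposition 3.1** *Suppose that $\deg g\le d$ and $B\cap V\neq\emptyset$. Put*

$$\mu=\min_{B\cap V}g,\qquad\rho_g(s)=\frac{e^s\,\tau_g(\mu+e^s)}{2R},\qquad w(\delta)=d\ln(192/\delta^2).$$

*Then $\rho_g\le1$. For $0<\delta\le1$, the set $\{s:\rho_g(s)>\delta\}$ does not contain $n+1$ points at mutual distances at least $w(\delta)$. Moreover,*

$$\int_{\mathbb R}\tau_g\le15ndR .$$

*Proof* We may assume that $\mu=0$. Let $x^*$ minimize $g$ on $\Omega=B\cap V$. If $x\in\Omega$, $g(x)>0$ and $u$ is the unit gradient at $x$, then

$$g(x)/\|\nabla g(x)\|\le\langle u,x-x^*\rangle\le\|x-x^*\|\le2R .$$

Hence $\rho_g\le1$. Moreover, whenever $\rho_g(s)>\delta$, there is $x\in\Omega$ with $g(x)=e^s$ such that the triple $(x,x,x^*)$ satisfies (3.1) with $\Delta=2R$. The second assertion now follows from Lemma 3.2, applied in $V$.

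In particular, $\{\rho_g>\delta\}$ meets each coset of $w(\delta)\mathbb Z$ in at most $n$ points. Its measure is therefore at most $nw(\delta)$, and

$$\int_{\mathbb R}\tau_g=2R\int_{\mathbb R}\rho_g(s)\,ds\le2Rn\int_0^1w(\delta)\,d\delta=2(\ln192+2)\,ndR\le15ndR.\qquad□$$

### 3.2 Error bounds for piecewise convex polynomials

For $f$ as in Definition 2.1 and a ball $B$, put $\tau=\max_F\tau_{g_F}$, where $F$ runs over the $N$ faces. The passage from lower bounds on the slope to error bounds follows a familiar pattern (cf. [4]).

**Theorem 3.1** *Let $f$ be a piecewise convex polynomial on $\mathbb R^n$ of degree at most $d$ with $N$ faces, and let $B$ have centre $\bar x$ and radius $R>0$. Then $\tau$ is infinite at no more than $N$ points, and*

$$\int_{\mathbb R}\tau\le15NndR. \tag{3.3}$$

*Moreover, the following hold.*

(1) *Let $\lambda<f(x)<+\infty$. If $\tau$ is finite on $[\lambda,f(x)]$ and $\int_\lambda^{f(x)}\tau<R-\|x-\bar x\|$, then*
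$$\operatorname{dist}(x,[f\le\lambda])\le\int_\lambda^{f(x)}\tau .$$

(2) *Suppose that $f$ is convex and $\bar x$ is a minimizer. For $\lambda>\min f$ put $\tau^*(\lambda)=\min\{\tau(\lambda),R/(\lambda-\min f)\}$. Then, for $x\in B\cap\operatorname{dom}f$,*

$$\operatorname{dist}(x,[f\le\lambda])\le\tau^*(\lambda)\,(f(x)-\lambda)\qquad\text{if }\min f<\lambda\le f(x), \tag{3.4}$$

$$\operatorname{dist}(x,[f\le\lambda])\le\int_\lambda^{f(x)}\tau^*\qquad\text{if }\min f\le\lambda\le f(x). \tag{3.5}$$

*Proof* Each $\tau_{g_F}$ is infinite at no more than one point, and (3.3) follows from Proposition 3.1 by summing over the faces.

[Proof of (1)] On $[\lambda,f(x)]$ the function $\tau$ is finite and upper semicontinuous. So there is a continuous $\tilde\tau>\tau$ on this interval whose integral is as close to that of $\tau$ as we wish, and is less than $R-\|x-\bar x\|$. Put $\psi(r)=\int_\lambda^{\max\{r,\lambda\}}\tilde\tau$.

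Let $y$ minimize $\psi(f(y))+\|y-x\|$ over the compact set $B\cap[f\le f(x)]$. Then $\|y-x\|\le\psi(f(x))$, so $y$ is interior to $B$.

Suppose that $f(y)>\lambda$, and choose a face $F$ with $y\in\operatorname{ri}F$. Then $\tilde\tau(f(y))\|\nabla g_F(y)\|>1$. A small move from $y$ in the direction $-\nabla g_F(y)$ stays feasible and decreases the objective, which is a contradiction. Hence $f(y)\le\lambda$, and (1) follows.

[Proof of (2)] Let $\min f<\lambda<f(x)$, and let $y$ be the projection of $x$ onto $[f\le\lambda]$. Since $\bar x\in[f\le\lambda]$, we have $y\in B$.

By the Slater condition there is $t\ge0$ such that $y$ minimizes $\frac12\|\cdot-x\|^2+tf$ over $\operatorname{dom}f$, and $t(f(y)-\lambda)=0$. As $x\in\operatorname{dom}f$ and $x\ne y$, we have $t>0$. Thus $f(y)=\lambda$ and $v=(x-y)/t\in\partial f(y)$. Consequently

$$f(x)-\lambda\ge\|v\|\,\|x-y\| .$$

Choose $F$ with $y\in\operatorname{ri}F$. The component of $v$ parallel to $\operatorname{aff}F$ is $\nabla g_F(y)$, so $1/\|v\|\le\tau(\lambda)$. Also $\lambda-\min f\le\langle v,y-\bar x\rangle\le R\|v\|$. This proves (3.4).

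Next take a partition $\lambda=r_0<\dots<r_p=f(x)$, and project $x$ successively onto $[f\le r_{p-1}],\dots,[f\le r_0]$. All the projections lie in $B$, so (3.4) gives

$$\operatorname{dist}(x,[f\le\lambda])\le\sum_{i<p}\tau^*(r_i)(r_{i+1}-r_i).$$

On $[\lambda,f(x)]$ the function $\tau^*$ is bounded and semialgebraic, hence Riemann integrable. This gives (3.5) for $\lambda>\min f$. The case $\lambda=\min f$ follows by letting $\lambda\downarrow\min f$ and using the compactness of $B$. □

The term $R/(\lambda-\min f)$ in (3.4) is Robinson's bound [18], which is not integrable. By (3.3) and (3.5), in the setting of part (2) the mapping $\lambda\mapsto[f\le\lambda]\cap B$ has total variation at most $15NndR$ on $[\min f,\infty)$ in the Hausdorff metric. On balls, this is a quantitative counterpart of the semicontinuity result [13, Corollary 3.2].

The next corollary does not require $f$ to be convex.

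**Corollary 3.1** *Let $f$ be a piecewise convex polynomial on $\mathbb R^n$ of degree at most $d$ with $N$ faces. Every proximal sequence of $f$ that stays in a ball of radius $R$ has length at most $52NndR$.*

*Proof* Apply Theorem 3.1 to the concentric ball of radius $2R$. The intervals $[f(x_k),f(x_{k-1})]$ belonging to nonzero steps are nondegenerate and have disjoint interiors. At most $2N$ of them contain a point where $\tau$ is infinite, and those steps have total length at most $4NR$.

For any other step, let $I_k$ be the integral of $\tau$ over its interval. If $I_k<R$, then $\ell_k\le I_k$ by (2.1) and Theorem 3.1(1). Otherwise $\ell_k\le2R\le2I_k$. This already bounds the length by $4NR+2\sum_kI_k$.

To obtain the stated constant, apply the same argument with the concentric ball of radius $3R$ instead. Then $\ell_k\le I_k$ both when $I_k<2R$ and when $I_k\ge2R$. The length is therefore at most $4NR+45NndR\le52NndR$. □

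### 3.3 Global estimates for the proximal point method

For convex functions, Lemma 2.1(3) allows us to take a square root in these bounds.

**Theorem 3.2** *Let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$ with $S=\operatorname{argmin}f\ne\emptyset$. Then every proximal sequence of $f$ satisfies*

$$\sum_{k\ge1}\|x_k-x_{k-1}\|\le13\sqrt{nd}\ \operatorname{dist}(x_0,S).$$

*Proof* Let $x^*$ be the projection of $x_0$ onto $S$. We may assume that $f(x^*)=0$ and $D=\|x_0-x^*\|>0$. We use the notation of Lemma 2.1, so that $s_ku_k=\nabla f(x_k)$. No iterate is a minimizer, because $\nabla f(x_k)=0$ would force $x_{k-1}=x_k$, and so on down to $x_0$. Thus every $\lambda_k$ is positive. It suffices to bound the length of an arbitrary finite initial part of the sequence.

Fix $\varepsilon>0$, and call step $k$ *short* if $\ell_k\le\varepsilon$ and $h_k\le\varepsilon$. By Lemma 2.1(3), the other steps have total length at most $D^2/\varepsilon$. We claim that the short steps have total length at most $42nd\varepsilon$. The theorem then follows by taking $\varepsilon=D/\sqrt{42nd}$, since $2\sqrt{42}<13$.

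[The length within a phase] Group the indices $k\ge1$ into *phases* according to the value of $\lfloor\log_2\lambda_k\rfloor$. Each phase consists of consecutive indices. Consider a phase that contains short steps. Let $a$ and $b$ be the first and last of them, and let $L$ be their total length. By Lemma 2.1,

$$\sum_{a<k\le b}s_k\ell_k\le\lambda_a-\lambda_b\le\lambda_b,\qquad s_k\ge s_b\ge\lambda_b/\varepsilon\quad(k\le b). \tag{3.6}$$

Hence $\sum_{a<k\le b}\ell_k\le\varepsilon$, and so $L\le2\varepsilon$.

[A long phase supplies a triple] Let $0<\eta\le1$ and suppose that $L\ge2\eta\varepsilon$. We find a triple satisfying (3.1) with $\Delta=\varepsilon$ and $\delta=\eta^2/4$.

If some short step $k$ of the phase has $\ell_k\ge\eta\varepsilon/2$, take $(x_k,x_{k-1},x_k)$.

Otherwise, note from (3.6) that the steps $k\in(a,b]$ with $s_k>2\lambda_b/(\eta\varepsilon)$ have total length at most $\eta\varepsilon/2$. So the short steps in $(a,b]$ with $s_k\le2\lambda_b/(\eta\varepsilon)$ have total length at least $\eta\varepsilon$. Let $i$ be the first of these. Then $\sum_{i<k\le b}\ell_k\ge\eta\varepsilon/2$. By convexity, Lemma 2.1(2) and (3.6),

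$$\langle u_i,x_i-x_b\rangle\ge\frac{\lambda_i-\lambda_b}{s_i}\ge\frac{\eta\varepsilon}{2}\cdot\frac{\lambda_b}{\varepsilon}\cdot\frac{\eta\varepsilon}{2\lambda_b}=\frac{\eta^2\varepsilon}4 .$$

Since $\|x_i-x_b\|\le\varepsilon$ and $h_i\le\varepsilon$, we can take $(x_i,x_i,x_b)$.

[Counting the long phases] List the phases with $L\ge2\eta\varepsilon$ in order, and put

$$p=2+\lceil d\log_2(192/\delta^2)\rceil\le d\,(14.6+4\log_2(1/\eta)).$$

The first point of each triple belongs to its phase. Every point of the triple of the $(j+p)$th listed phase has index at least the last index of the $(j+p-1)$th. Its value is therefore at most $2^{-(p-2)}$ times the value at the first point of the $j$th triple.

Thus the triples numbered $1,1+p,1+2p,\dots$ satisfy (3.2). By Lemma 3.2 with $\Omega=\mathbb R^n$, the list has at most $np$ members. Summing over all phases,

$$\sum L=2\varepsilon\int_0^1\#\{\text{phases with }L\ge2\eta\varepsilon\}\,d\eta\le2\varepsilon nd\Big(14.6+\frac4{\ln2}\Big)\le42nd\varepsilon.\qquad□$$

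For piecewise convex polynomials we use the error bound (3.5), at the cost of a logarithm.

**Theorem 3.3** *Let $f$ be a piecewise convex polynomial on $\mathbb R^n$ of degree at most $d$ with $N$ faces. Suppose that $f$ is convex and $S=\operatorname{argmin}f\ne\emptyset$. Then every proximal sequence of $f$ satisfies*

$$\sum_{k\ge1}\|x_k-x_{k-1}\|\le C\sqrt{Nnd\ln(2Nnd)}\ \operatorname{dist}(x_0,S).$$

*Proof* Let $x^*$ and $D>0$ be as in the preceding proof, with $f(x^*)=0$, and put $M=Nnd$. The sequence stays in the ball $B$ with centre $x^*$ and radius $D$. Let $\tau^*$ be the function of Theorem 3.1(2) for this ball. For $j\in\mathbb Z$ put

$$I_j=[2^j,2^{j+1}),\qquad\rho_j=\sup_{\lambda\in I_j}\lambda\tau^*(\lambda)/D\le1 .$$

We first show that

$$\#\{j:\rho_j>\delta\}\le CM\ln(2/\delta)\qquad(0<\delta\le1). \tag{3.7}$$

Fix a face $F$ whose affine hull meets $B$. Put $g=g_F$, and let $\mu$ be as in Proposition 3.1. Consider the levels $\lambda>0$ with $\lambda\tau_g(\lambda)>\delta D$. If $\mu\ge0$, then $\lambda\ge\mu$. If $\mu<0$, then

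$$|\mu|\le\lambda-\mu\le2D/\tau_g(\lambda)<2\lambda/\delta .$$

So the levels with $\lambda\le2|\mu|$ lie in $[\delta|\mu|/2,2|\mu|]$, and they meet at most $C\ln(2/\delta)$ intervals $I_j$.

If $\lambda>2|\mu|$, then $\lambda/2<\lambda-\mu<3\lambda/2$, and hence $\rho_g(\ln(\lambda-\mu))>\delta/4$. By Proposition 3.1, the set $\{\rho_g>\delta/4\}$ is covered by $n$ intervals of length $2w(\delta/4)$. These levels therefore meet at most $Cnd\ln(2/\delta)$ intervals $I_j$. Summing over the faces gives (3.7).

Let $G=\{j:\rho_j>1/M\}$, so that $|G|\le CM\ln(2M)$. We sort the steps by their intervals $[\lambda_k,\lambda_{k-1}]$.

*Case 1: the interval meets no $I_j$ with $j\in G$.* By (2.1), (3.5) and (3.7), these steps have total length at most

$$D\sum_{j\notin G}\rho_j\le D\int_0^{1/M}CM\ln(2/\delta)\,d\delta\le CD\ln(2M).$$

*Case 2: the interval meets some $I_j$ with $j\in G$ but is not contained in it.* There are at most $2|G|$ such steps. By Lemma 2.1(3), their total length is at most $\sqrt{2|G|}\,D$.

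*Case 3: the interval is contained in some $I_j$ with $j\in G$.* For fixed $j$, Lemma 2.1(2) gives $\sum s_k\ell_k\le2^j$ and $1/s_k\le2^{-j}h_k$. By the Cauchy–Schwarz inequality,

$$\Big(\sum\ell_k\Big)^2\le\Big(\sum s_k\ell_k\Big)\Big(\sum\ell_k/s_k\Big)\le\sum\ell_kh_k .$$

Summing over $j\in G$ and using Lemma 2.1(3), the total length of these steps is at most $\sqrt{|G|}\,D$.

Adding the three cases completes the proof. □

**Corollary 3.2** *Let $f$ satisfy the assumptions of Theorem 3.2 or Theorem 3.3, and let $\Lambda$ be the corresponding constant.*

(1) *If $\sum_kt_k=+\infty$, then for every $k\ge0$*
$$\operatorname{dist}(x_k,S)\le\sum_{j>k}\|x_j-x_{j-1}\|\le\Lambda\operatorname{dist}(x_k,S).$$

(2) *The solution of $\dot x\in-\partial f(x)$ with $x(0)\in\operatorname{dom}f$ has length at most $\Lambda\operatorname{dist}(x(0),S)$.*

*Proof* If $\sum t_k=+\infty$, the sequence converges to a minimizer [9]. This gives the first inequality in (1), and the second is the theorem applied from $x_k$.

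For (2), the exponential formula [6] states that $x(t)$ is the limit, as $m\to\infty$, of the point reached by $m$ proximal steps of size $t/m$. So the vertices of any polygon inscribed in the trajectory at rational times are limits of points, in the same order, on proximal sequences starting at $x(0)$. □

## 4 Lower bounds

We begin with the error bound itself.

**Proposition 4.1** *Let $d\ge2$ and $n\ge C\ln d$. There is a convex polynomial $f$ on $\mathbb R^n$ of degree at most $d$, minimized at $0$, such that every $\tau\ge0$ satisfying the first inequality of (1.3) on the unit ball has $\int\tau\ge c\,nd/\ln d$.*

*Proof* Given $K$, choose unit vectors $a_0,\dots,a_{K-1}\in\mathbb R^\nu$, with $\nu\le C\ln(2K)$, such that $|\langle a_i,a_j\rangle|\le\frac14$ for $i\ne j$. Normalized random sign vectors have this property with positive probability.

Take $P$ from Lemma 2.3 with $R=1$ and $\varepsilon=16^{-K}/(100K)$. Its degree is $O(K)$. Let $g$ be $\sum_j16^{-j}P(\langle a_j,x\rangle-\frac12)$ minus its first-order Taylor polynomial at $0$. Then $g$ is convex and $g\ge g(0)=0$. By the properties of $P'$,

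$$\|16^j\nabla g(ta_j)\|\le1.03\quad(0\le t\le1),\qquad\|16^j\nabla g(ta_j)-a_j\|\le0.03\quad(\tfrac12\le t\le1).$$

Hence $J_j=[g(\frac34a_j),g(a_j)]$ is contained in $16^{-j}[0.24,1.03]$ and has length at least $0.24\cdot16^{-j}$. These intervals are disjoint. By convexity,

$$\operatorname{dist}(a_j,[g\le g(\tfrac34a_j)])\ge|J_j|/\|\nabla g(a_j)\|\ge\tfrac15 .$$

Put $f=\sum_r16^{-Kr}g(x^r)$, with $\lfloor n/\nu\rfloor$ disjoint blocks $x^r$ of variables. Considering points with one nonzero block, we obtain $K\lfloor n/\nu\rfloor$ disjoint intervals, on each of which $\int\tau\ge\frac15$. For large $d$, take $K=\lfloor cd\rfloor$. For bounded $d$, use $g(x)=x^2$ with $K=\nu=1$. □

### 4.1 A long polygon

The two remaining results use one polygon. It is built like a snowflake curve, by repeatedly adding a small periodic motion in new coordinates. We recall an informal announcement of unpublished work by Angel, Bubeck, Merchán and Nazarov giving exponentially long gradient curves of general convex functions, and we claim no novelty for that phenomenon. Our task is to realize such a curve with a small degree or with few linear constraints.

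Fix an integer $b\ge64$, and put $q=\frac14$ and $\beta=(b-8)/(b-2)\in[\frac89,1]$. Let $e_i$ be the standard basis vectors of $\mathbb R^b$, indexed modulo $b$, and let $\mathbf 1$ be their sum. Define

$$\sigma_i=\tfrac1{\sqrt2}\big(e_i+e_{i+1}-\tfrac2b\mathbf 1\big),\qquad z_k=\sum_{0\le l<k}\sigma_l .$$

The sequence $z_k$ has period $b$, and $\|\sigma_i\|^2=1-2/b$. Direct calculation gives

$$\langle\sigma_i,z_{i+m}-z_i\rangle=\tfrac32-\tfrac{2m}b\qquad(2\le m\le b-1). \tag{4.1}$$

In particular, $\langle\sigma_i,z_k-z_i\rangle\in[-\frac12,\frac32]$ for all $i$ and $k$.

For $k=bh+r$ with $0\le r<b$, put $U_k=q^h(1-\frac{3r}{4b})$. This is the value at $k/b$ of the piecewise linear interpolant of $h\mapsto q^h$. Define affine functions of $(u,z)\in\mathbb R\times\mathbb R^b$, increasing in $u$, by

$$G_i(u,z)=q^i\Big(1-8q^{-\lfloor i/b\rfloor}(U_i-u)-\tfrac34\beta\langle\sigma_i,z-z_i\rangle\Big).$$

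**Lemma 4.1** *For all integers $i,k\ge0$, we have $G_i(U_k,z_k)\le q^k$.*

*Proof* Put $c_l=\frac8b\,q^{\lfloor l/b\rfloor-\lfloor i/b\rfloor}+\beta\langle\sigma_i,\sigma_l\rangle$, and note that $c_i=1$. Use the convention $\sum_{l=i}^{k-1}=-\sum_{l=k}^{i-1}$ for $k<i$. Then

$$G_i(U_k,z_k)=q^i\Big(1-\tfrac34\sum_{l=i}^{k-1}c_l\Big),\qquad q^k=q^i\Big(1-\tfrac34\sum_{l=i}^{k-1}q^{l-i}\Big).$$

Equality holds for $k=i$ and $k=i+1$. For $l<i$ we have $c_l\le\frac8bq^{l-i}+1-\frac8b\le q^{l-i}$, which settles $k<i$.

For $m=k-i\ge2$ it suffices to show that $\sum_{l=i}^{k-1}c_l\ge\frac43$. If $m\le b$, the first terms of the $c_l$ add up to at least $2m/b$. By (4.1) and periodicity, the whole sum is at least

$$\tfrac{2m}b+\beta\big(\tfrac32-\tfrac{2m}b\big)\ge\tfrac32\beta\ge\tfrac43 .$$

If $m>b$, the sum is at least $2-\frac12$. □

We define polygons $p_0=0,p_1,\dots,p_K$ recursively. At level $0$, take $K=1$ and the points $0,1\in\mathbb R$. Given the polygon of level $j$, with piecewise linear parametrization $p(t)$ for $0\le t\le K$, the polygon of level $j+1$ is

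$$p'_k=J(p(k/b),z_k)\quad(0\le k\le bK),\qquad\text{where }J(x,z)=(\sqrt{8b}\,x,\sqrt\beta\,z).$$

At level $j$ we have $K=b^j$, and the dimension is $1+jb$. Put

$$w_i=p_{i+1}-p_i,\qquad A_i(x)=q^i\big(1-\tfrac34\langle w_i,x-p_i\rangle\big)\qquad(0\le i<K).$$

**Lemma 4.2** *At level $j$, for all $0\le i<K$ and $0\le k,l\le K$,*

$$\|w_i\|=1,\qquad\|p_K\|=(8b)^{j/2},\qquad|\langle w_i,p_k-p_l\rangle|\le10^j,\qquad A_i(p_k)\le q^k .$$

*Proof* All four statements hold at level $0$. Assume them at level $j$, use primes for level $j+1$, and put $I=\lfloor i/b\rfloor$. The vector $w'_i=(\sqrt{8/b}\,w_I,\sqrt\beta\,\sigma_i)$ has norm one, and $p'_{bK}=(\sqrt{8b}\,p_K,0)$. Next,

$$\langle w'_i,J(x,z)\rangle=8\langle w_I,x\rangle+\beta\langle\sigma_i,z\rangle .$$

This gives the third statement, since $8\cdot10^j+2\le10^{j+1}$. As $A_I(p(i/b))=U_i$, it also gives

$$A'_i(J(x,z))=G_i(A_I(x),z). \tag{4.2}$$

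Linear interpolation in the induction hypothesis shows that $A_I(p(k/b))\le U_k$. The last statement now follows from (4.2) and Lemma 4.1. □

### 4.2 Convex polynomials

**Theorem 4.1** *Let $d\ge2$ and $n\ge e^{C\sqrt{\ln d}}$. There are a convex polynomial on $\mathbb R^n$ of degree at most $d$, with nonempty solution set $S$, and a proximal sequence with $x_0\notin S$ whose length is at least*

$$\sqrt{nd}\ e^{-C\sqrt{\ln d}}\operatorname{dist}(x_0,S).$$

*Proof* Take the polygon of level $L\ge1$, with $K=b^L$ edges, in dimension $\nu=1+Lb$. For $0\le i\le K-2$ put $a_i(x)=-\langle w_i,x-p_{i+1}\rangle$. Then $a_i(p_{i+1})=0$ and $|a_i(p_k)|\le10^L$. For $k\ge i+2$, the inequality $A_i(p_k)\le q^{i+2}$ gives $\langle w_i,p_k-p_i\rangle\ge\frac54$, that is, $a_i(p_k)\le-\frac14$.

Put $M=8K^2$, and take $P$ from Lemma 2.3 with $R=10^L$ and $\varepsilon=M^{-K}$. Define

$$g_0(x)=\sum_{i=0}^{K-2}M^{-i}P(a_i(x)),\qquad g(x)=g_0(x)-\langle\nabla g_0(p_K),x\rangle .$$

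Then $g$ is a convex polynomial minimized at $p_K$. Its degree is at most $C_1100^LK\ln K$ for an absolute constant $C_1\ge1$.

Let $0\le j\le K-2$. The number $P'(a_i(p_{j+1}))$ lies in $[0,\varepsilon]$ for $i<j$, in $[1-\varepsilon,1]$ for $i=j$, and in $[0,1]$ for $i>j$. Also $\|\nabla g_0(p_K)\|\le K\varepsilon$. Therefore

$$\|M^j\nabla g(p_{j+1})+w_j\|\le2K/M .$$

So a proximal step of size $M^j$ leads to $p_{j+1}$ from some point within $2K/M$ of $p_j$. Proximal mappings are nonexpansive. Hence the proximal sequence with $x_0=p_0$ and $t_{j+1}=M^j$ satisfies $\|x_j-p_j\|\le2K^2/M=\frac14$ for $j\le K-1$. Its first $K-1$ steps have total length at least $K/4$, while $\|p_K\|=\sqrt{8^LK}$. The ratio of length to initial distance is thus at least

$$\theta=\tfrac14\sqrt{K/8^L}.$$

For large $d$, choose

$$L=\lfloor\sqrt{\ln d}\rfloor,\qquad b=\big\lfloor\big(d/(C_1100^L\ln d)\big)^{1/L}\big\rfloor .$$

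Then $b\ge64$, $\deg g\le d$, $\nu\le e^{C\sqrt{\ln d}}$ and $\theta\ge\sqrt d\,e^{-C\sqrt{\ln d}}$. For bounded $d$, use instead $g(x)=x^2$ with one step of size $1$, for which we may take $\nu=1$ and $\theta=\frac12$.

Finally we separate scales, as is done for quadratics in [10]. Put $m=\lfloor n/\nu\rfloor$ and $f=\sum_{r=1}^m\xi^rg(x^r)$, with disjoint blocks $x^r$ of variables and $\xi>0$. Start every block at the starting point above. Run $m$ rounds, using in round $r$ the above step sizes multiplied by $\xi^{-r}$.

As $\xi\to0$, block $r$ moves by $o(1)$ before round $r$, and follows the above sequence up to $o(1)$ during that round. The length is therefore at least $m-o(1)$ times that of one block, while the initial distance is multiplied by $\sqrt m$. For small $\xi$ the ratio is at least $\frac12\theta\sqrt m$, which proves the theorem. □

### 4.3 Linear programs

For a linear function on a polyhedron, (1.1) is the projected gradient method. The next theorem shows that even here the number of faces in Theorem 3.3 cannot be replaced by a polynomial in the number of constraints. It may be compared with the exponential lower bound in [1] for the total curvature of the central path. As there, the coefficients have enormously different magnitudes.

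**Theorem 4.2** *For every sufficiently large $m$, there is a linear program with at most $m$ variables and $m$ inequality constraints, with nonempty solution set $S$, and a feasible point $x_0\notin S$, such that the proximal sequence with $t_k\equiv1$ has length at least*

$$2^{c\sqrt m}\operatorname{dist}(x_0,S).$$

*The same holds for the unconstrained minimization of a maximum of at most $m+1$ affine functions of at most $m$ variables.*

*Proof* Fix $b=64$. Say that a set has *size* at most $s$ if it is a coordinate projection of a polyhedron with at most $s$ variables and $s$ inequalities.

[Polygons of logarithmic size] We use the reflection technique of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [12]. For $0<t<1$, let $\mathcal C_H$ be the convex cone generated by the vectors $v^h=(t^{-h},1,t^h)$, $0\le h<H$. Put $\gamma=t^{2H-1}$. The linear map

$$v\mapsto v+(v_3-\gamma v_1)(1/\gamma,0,-1)$$

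sends $v^h$ to $v^{2H-1-h}$, and $v_3-\gamma v_1\ge0$ on $\mathcal C_H$. It follows that

$$\mathcal C_{2H}=\{v+s(1/\gamma,0,-1):v\in\mathcal C_H,\ 0\le s\le v_3-\gamma v_1\}.$$

Indeed, the right side is a convex cone containing all the generators, and each of its points lies between a point of $\mathcal C_H$ and its image.

Thus doubling $H$ adds $O(1)$ to the size. For $K=64^j$, the polygon

$$\Pi(t)=\operatorname{conv}\{(t^h,t^{2h}):0\le h<2K\}=\{(y,y'):(1,y,y')\in\mathcal C_{2K}\}$$

therefore has size $O(j+1)$.

Let $\Gamma$ be the set of pairs $(y_0,y_6)$ for which there exist $y_1,\dots,y_5$ with $(y_i,y_{i+1})\in\Pi(q^{2^i})$ for $i=0,\dots,5$. It is a polytope of size $O(j+1)$, and it contains the points $(q^h,q^{64h})$, $0\le h<2K$.

Each $\Pi(t)$ lies on or above the graph of the increasing piecewise linear function through its vertices. The composition of these six functions is affine between consecutive points $q^h$. Hence $\Gamma$ lies on or above the broken line through the points $(q^h,q^{64h})$.

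[One level of the recursion] Define

$$Q=\operatorname{conv}\bigcup_{r=0}^{63}\{(U_ry,\ z_r,\ q^ry'):(y,y')\in\Gamma\}.$$

By Balas' description of the convex hull of a union of polytopes [2], $Q$ has size $O(j+1)$. It contains $(U_k,z_k,q^k)$ for $0\le k\le64K$. Every point of $Q$ is a convex combination of points $(U_k,z_k,q^k)$, $k\ge0$, plus a nonnegative multiple of the last coordinate vector. By Lemma 4.1,

$$T\ge G_i(u,z)\quad\text{for all }(u,z,T)\in Q\text{ and all }i\ge0. \tag{4.3}$$

We claim that at level $j$ there is a polyhedron $E_j$ of size $O((j+1)^2)$ such that

$$(p_k,q^k)\in E_j\quad(0\le k\le K),\qquad T\ge A_i(x)\quad\text{for }(x,T)\in E_j,\ 0\le i<K. \tag{4.4}$$

Take $E_0=\{(x,T):T\ge A_0(x)\}$ and

$$E_{j+1}=\{(J(x,z),T):\ (x,u)\in E_j\text{ and }(u,z,T)\in Q\text{ for some }u\}.$$

By convexity $(p(k/b),U_k)\in E_j$, which gives the first part of (4.4) at level $j+1$. The second part follows from (4.2), (4.3) and the monotonicity of $G_i$ in $u$. The description of $E_j$ is used only once, so the size grows by $O(j+1)$. This proves the claim.

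[The proximal sequence] At level $L$, define the convex polyhedral function

$$\varphi(x)=\min\{\tfrac43T:(x,T)\in E_L,\ T\ge q^K\}.$$

By (4.4), $p_K$ minimizes $\varphi$, and $\varphi\ge\frac43A_i$ with equality on $[p_i,p_{i+1}]$. So $-4^{-i}w_i$ is a subgradient of $\varphi$ at every point of this segment. The proximal sequence $\bar x_k$ with unit step sizes and $\bar x_0=p_0$ therefore moves from $p_i$ to $p_{i+1}$ in exactly $4^i$ steps. It reaches $p_K$ after finitely many steps, and its length is

$$K=64^L=8^{L/2}\|p_K\| .$$

[Restoring the auxiliary variables] Write $\varphi(x)=\min\{\langle a,y\rangle:(x,y)\in\mathcal P\}$, where $\mathcal P$ has $O(L^2)$ variables and inequalities. Choose $\bar y_k$ attaining this minimum at $\bar x_k$. For $\eta>0$, consider the linear program

$$\min\ \langle a,y\rangle/\eta\quad\text{subject to}\quad(x,y/\eta)\in\mathcal P. \tag{4.5}$$

Let $(x_k,y_k)$ be its proximal sequence with unit step sizes, started at $(p_0,\eta\bar y_0)$.

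We show by induction that $(x_k,y_k)\to(\bar x_k,0)$ as $\eta\to0$. Comparison with the feasible point $(\bar x_k,\eta\bar y_k)$ gives

$$\varphi(x_k)+\tfrac12\|x_k-x_{k-1}\|^2+\tfrac12\|y_k-y_{k-1}\|^2\le\varphi(\bar x_k)+\tfrac12\|\bar x_k-\bar x_{k-1}\|^2+o(1).$$

Since $\varphi$ is bounded below, $x_k$ stays bounded. So we may replace $x_{k-1}$ by $\bar x_{k-1}$ on the left, at a cost of $o(1)$. The function $\varphi+\frac12\|\cdot-\bar x_{k-1}\|^2$ is strongly convex with minimizer $\bar x_k$. Hence $\|x_k-\bar x_k\|^2+\|y_k-y_{k-1}\|^2=o(1)$, which completes the induction.

Problem (4.5) has a solution tending to $(p_K,0)$ as $\eta\to0$. For small $\eta$, the ratio of length to initial distance is therefore at least $\frac12\,8^{L/2}$ after finitely many steps. Taking $L=\lfloor c\sqrt m\rfloor$ proves the first assertion.

For the second, write (4.5) as the minimization of $l_0$ subject to $l_i\le0$, with affine functions $l_i$. This problem and the finitely many proximal subproblems just used have Lagrange multipliers. If $M$ exceeds the sum of the multipliers in each of them, then $\max\{l_0,\max_i(l_0+Ml_i)\}$ has the same minimizers and the same initial proximal iterates. □

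## 5 Conclusions and remarks

For convex polynomials, the total residual of the proximal point method exceeds the initial error by at most a factor $13\sqrt{nd}$, whatever the coefficients and step sizes. This order is nearly optimal when $n\ge e^{C\sqrt{\ln d}}$. For piecewise convex polynomials, the corresponding estimate and the underlying error bound depend on the number of faces, and linear programs show that a superpolynomial dependence on the number of constraints is unavoidable.

Three questions remain open.

- For $m$ linear constraints, our upper bound grows like $2^{m/2}$ up to polynomial factors, while the lower bound is $2^{c\sqrt m}$. We do not know the true order.
- We do not know whether the logarithm in Theorem 3.3 can be removed.
- Lemma 3.1 uses the convexity of each polynomial outside its own piece. Our upper bounds therefore do not cover splines whose polynomials are convex only on their polyhedra.
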